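\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wh}{\widehat}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\deq}{\stackrel{d}{=}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}

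\title{\bf A Short Proof of Validity and Power for Generative Conditional Independence Testing with Random Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Yang and Shao (2026) test conditional independence of random objects with a doubly robust kernel statistic, built from estimated Hilbert embeddings and fitted conditional generators. Their main theorem states that the wild bootstrap test has the correct asymptotic size, is consistent, and has nontrivial power at distance $n^{-1/2}$ from the null, with embedding dimensions that may grow. We give a short, self-contained proof under the original assumptions. It includes the null approximations and the generator error bound on which the theorem rests. A single Lindeberg replacement, applied jointly to the statistic and two bootstrap replicates, yields the null law, bootstrap validity and local power together. The regularity needed for critical values follows from the observation that two-fold cross-fitting makes the reference law log-concave. The proof needs no spectral truncation of the test kernel, conditional limit theorem, eigenvalue perturbation bound or anti-concentration inequality.
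\end{abstract}

\section{Introduction}

Distributions, networks and covariance matrices are often observed as points of a metric space, and it is natural to ask whether two such objects are related once a third is taken into account. \citet{zys2026}, hereafter ZYS, recently proposed a test for this problem. They compute coordinates for the objects by multidimensional scaling (MDS), train generators for the conditional laws of these coordinates, and use the generated samples in a cross-fitted kernel statistic. A wild bootstrap supplies the $p$-value.

Write $H_0:X\indep Y\mid Z$ for the hypothesis. The main theorem of ZYS (their Theorem~3, with the null approximations in their Theorems~2 and~4) gives the asymptotic size and power of the test. A proof faces three obstacles. The generators are trained on estimated coordinates, which are dependent across observations. The statistic is a degenerate U-statistic, magnified by a factor $n$, whose kernel is estimated at a nonparametric rate. Finally, the law of the data may change with $n$, so there is no fixed spectral expansion and there need not be a limit distribution. This leads to the question studied here:
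\begin{quote}
\emph{Can the size and power of the test be derived from one elementary argument that does not depend on whether the law of the data is fixed?}
\end{quote}

The established approach to such tests has several separate parts. For a fixed law, the null limit comes from the spectral theory of degenerate U-statistics \citep[Section~5.5.2]{serfling1980}. Bootstrap consistency and local alternatives are then the subject of further results, as in \citet{zhang2024}, who introduced the statistic for random vectors. \citet{pogodin2024}, \citet{he2025} and \citet{miyazaki2025} study the effect of estimated conditional means on related tests. For laws that change with $n$, \citet{huang2023} approximate a U-statistic by a Gaussian quadratic form using spectral truncation, Lindeberg replacement and the Carbery--Wright inequality, and \citet{cai2026} develop Gaussian chaos approximations and a multiplier bootstrap. An approximation of this kind still leaves one to show that the power at the $n^{-1/2}$ boundary stays strictly above the level while the spectrum moves.

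We answer the question affirmatively. The simplification has three parts.

\medskip
\noindent{\bf 1. One limit theorem for size, bootstrap and power.} The statistic is a quadratic form in Hilbert-valued summands, and it is affine in each summand. We stack each summand with two multiplier copies of itself. The three blocks are uncorrelated, so replacing them by Gaussian vectors makes the statistic and its two replicates independent. This one step covers fixed and varying laws, null and local alternatives, and object-valued and Euclidean $Z$ (Lemma~\ref{lem:joint}). No empirical covariance operator appears.

\medskip
\noindent{\bf 2. Critical values and strict power without tracking eigenvalues.} With two folds, the reference law is a weighted sum of $\chi^2_2$ variables, which are exponential. It is therefore log-concave, as are all its weak limits. Under a local alternative it is shifted by an independent nonnegative variable with mean $2ns_n^2$, where $s_n$ is the distance from the null. These two facts give convergence of the quantiles, stochastic dominance and strict power (Lemma~\ref{lem:law}).

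\medskip
\noindent{\bf 3. Two elementary inequalities for the estimation errors.} One maximal inequality, used under three different conditionings, proves the generator error bound (Lemma~\ref{lem:max}). One application of Cauchy--Schwarz transfers that bound to the statistic and the bootstrap, and also proves consistency, with no Hoeffding decomposition (Lemma~\ref{lem:stable}).

\medskip
\noindent{\bf Relation to existing work.} The test, the assumptions, the error terms and the conclusions are due to ZYS, and none of their theorems or lemmas is used below. Their supplement was not available to us, so our comparisons refer to their main text and to the literature above. The individual tools are classical. The replacement method is Lindeberg's; for polynomials and other smooth functions it was developed by \citet{rotar1979} and \citet{chatterjee2006}, and its use by \citet{huang2023} is the closest to ours. Validating a resampling scheme through two replicates is an idea of \citet{hoeffding1952}, treated in general by \citet{bucher2019}. The nonnegative shift consists of the noncentral chi-squared variables with zero degrees of freedom of \citet{siegel1979}. Lemma~\ref{lem:max} is a finite-cover offset inequality of the kind used in least squares theory \citep{gyorfi2002,liang2015}, and \citet{chai2026} prove an oracle inequality for the kernel loss with observed Euclidean data. The product form of the bias is the usual double robustness argument \citep{shah2020,zhang2024}. Our contribution is the way these tools are combined, in particular the use of log-concavity, which we have not seen in this context. Apart from textbook facts, we quote only the closure properties of log-concave laws and the strict positive definiteness of the Gaussian kernel on a Hilbert space.

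Section~\ref{sec:test} defines the test, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} discusses their scope. Appendices~\ref{app:generator}--\ref{app:main} contain the complete proofs.

\medskip
\noindent{\bf Notation.} We identify $\R^p$ with the first $p$ coordinates of $\ell^2$. All Hilbert spaces are real and separable. The constant $C$ depends only on the fixed kernels and may differ between occurrences. For a real random variable denoted by a capital letter, such as $Q$, we write $\overline Q$ for the sum of two independent copies.

\section{Embeddings, Generators and the Test}\label{sec:test}

We observe $2n$ independent copies $(X_i,Y_i,Z_i)$ of $(X,Y,Z)$, where $n\ge2$ and the law may depend on $n$. The indices are split into sets $\cJ_1,\cJ_2$ of size $n$, with data $\cD_1,\cD_2$. We describe training on $\cD_2$ and testing on $\cD_1$. Every definition and assumption also applies with the folds exchanged. Throughout, $V\in\{X,Y,Z\}$ and $S\in\{X,Y\}$.

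\subsection{Population and estimated embeddings}

Each $V$ lies in a complete separable metric space of negative type, with metric $d_V$ and a finite first moment. Centering its Schoenberg embedding \citep[see][]{lyons2013} and passing to principal components gives the population MDS map $\Phi_V$ into $\ell^2$. Let $\theta_{V,1}\ge\theta_{V,2}\ge\cdots$ be the variances of its coordinates, and let $\phi_V$ keep the first $p_V$ of them. For $s,t$ in the support of $V$,
\[
\|\Phi_V(s)-\Phi_V(t)\|^2=d_V(s,t),\qquad
\E\|\Phi_V(V)-\phi_V(V)\|^2=\sum_{j>p_V}\theta_{V,j}.
\]
Let $\wh\phi_V$ be the $\R^{p_V}$-valued map obtained from $\{V_i:i\in\cJ_2\}$ by classical MDS and Nystr\"om extension. Let $O_V$ be an orthogonal matrix minimizing $\sum_{i\in\cJ_2}\|O_V\wh\phi_V(V_i)-\phi_V(V_i)\|^2$. All we use about $\wh\phi_V$ and $O_V$ is that they are measurable functions of $\{V_i:i\in\cJ_2\}$ alone.

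For a Euclidean conditioning variable $Z\in\R^{p_Z}$, take instead $\phi_Z(z)=\wh\phi_Z(z)=z$ and $O_Z=I$. In both cases we assume, with ZYS, that $\phi_Z(Z_i)$ and $\wh\phi_Z(Z_i)$, $i\le 2n$, lie almost surely in a ball $\cD_Z=\{w\in\R^{p_Z}:\|w\|\le R_0\}$.

\subsection{Kernels and conditional generators}

Let $f_V(r)=\int_{[0,\infty)}e^{-ur}\,d\nu_V(u)$, where $\nu_V$ is a fixed finite measure with a finite first moment and $\nu_V((0,\infty))>0$. Let $\psi_S$ be the feature map of the kernel $k_S(a,a')=f_S(\|a-a'\|^2)$ on $\ell^2$, and let $\psi_Z$ be that of $f_Z\{d_Z(z,z')\}$. Since $1-e^{-ur}\le ur$,
\begin{equation}\label{eq:psi}
\|\psi_V(\cdot)\|\le C,\qquad \|\psi_S(a)-\psi_S(a')\|\le C\|a-a'\|.
\end{equation}
A generator is a measurable map $g:\R^{p_Z}\times\R^{p_N}\to\R^{p_S}$ whose second argument is a noise vector $U\sim\bP_U$. All noise vectors below are independent copies of $U$, independent of the data. With $M_{\rm tr}\ge2$ and $G_{il}=g\{\wh\phi_Z(Z_i),U_{S,il}\}$, the training loss is
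\begin{equation}\label{eq:loss}
\wh L_S(g)=\frac1n\sum_{i\in\cJ_2}\Bigl[\frac{1}{M_{\rm tr}(M_{\rm tr}-1)}\sum_{l\ne l'}k_S(G_{il},G_{il'})
-\frac{2}{M_{\rm tr}}\sum_{l}k_S\{\wh\phi_S(S_i),G_{il}\}\Bigr],
\end{equation}
where $1\le l,l'\le M_{\rm tr}$. The fitted generator $\wh g_S$ approximately minimizes $\wh L_S$ over a class $\cG_{0,S}$. Let $\cF_2$ be the $\sigma$-algebra of $\cD_2$ and all training randomness; it is independent of $\cD_1$.

\subsection{The statistic and its wild bootstrap}

For $i\in\cJ_1$, draw fresh noise vectors $U'_{S,il}$ and put
\[
\wh\varepsilon_{S,i}=\psi_S\{\wh\phi_S(S_i)\}-\frac1{M_{\rm ev}}\sum_{l=1}^{M_{\rm ev}}\psi_S\bigl[\wh g_S\{\wh\phi_Z(Z_i),U'_{S,il}\}\bigr],
\qquad
\wh W_i=\wh\varepsilon_{X,i}\otimes\wh\varepsilon_{Y,i}\otimes\psi_Z(Z_i).
\]
For a Hilbert-valued array $\xi=(\xi_i)_{i\in\cJ_1}$, define
\[
\cT(\xi)=\frac1{n-1}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle .
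\]
The statistic and its bootstrap replicates are given by $n\wh T_1=\cT(\wh W)$ and $n\wh T_1^{*(b)}=\cT(e^{(b)}\wh W)$ for $1\le b\le B$. Here $e^{(b)}\wh W=(e_i^{(b)}\wh W_i)_i$, and the multipliers $e_i^{(b)}$ are standard normal and independent of each other and of everything else. Adding the two folds gives $\wh T_n=\wh T_1+\wh T_2$ and $\wh T_n^{*(b)}=\wh T_1^{*(b)}+\wh T_2^{*(b)}$. The test rejects at level $\alpha\in(0,1)$ if
\[
\wh p=\frac{1+\sum_{b=1}^B\ind\{\wh T_n^{*(b)}\ge\wh T_n\}}{B+1}\le\alpha .
\]
Expanding the inner products recovers Equations~(14)--(17) of ZYS.

\section{Error Bounds, Validity and Power}\label{sec:theory}

\subsection{Error of the fitted conditional means}

For a generator $g$, write $m_g(w)=\E_U\psi_S\{g(w,U)\}$. The population conditional means are
\begin{gather*}
\mu_{S,\infty}(Z)=\E[\psi_S\{\Phi_S(S)\}\mid Z],\qquad
\mu_S(Z)=\E[\psi_S\{\phi_S(S)\}\mid Z],\\
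m_{S,0}\{\phi_Z(Z)\}=\E[\mu_S(Z)\mid\phi_Z(Z)].
\end{gather*}
The last of these is $m_g$ for an oracle generator of $\phi_S(S)$ given $\phi_Z(Z)$. For a pair $P=(P_S,P_Z)$ of orthogonal matrices, let $\cG_{S,P}=\{(w,u)\mapsto P_Sg(P_Z^\top w,u):g\in\cG_{0,S}\}$. Put $O=(O_S,O_Z)$ and $\cG_S=\bigcup_P\cG_{S,P}$; for Euclidean $Z$ the union may be restricted to $P_Z=I$. We equip $\cG_S$ with the uniform distance over $\cD_Z\times\supp(\bP_U)$.

\begin{assumption}\label{ass:class}
There are numbers $L_{\mu,S}\ge0$, $v_S\ge1$, $\Lambda_S\ge e$ and $\delta_S\ge0$ such that
\begin{enumerate}[(i)]
\item $m_g$ is $L_{\mu,S}$-Lipschitz on $\cD_Z$ for every $g\in\cG_S$;
\item for $0<t\le1$, at most $(\Lambda_S/t)^{v_S}$ balls of radius $t$, with arbitrary centers, cover $\cG_S$;
\item $\wh g_S\in\cG_{0,S}$ and $\wh L_S(\wh g_S)\le\inf_{\cG_{0,S}}\wh L_S+\delta_S$ almost surely.
\end{enumerate}
\end{assumption}

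Let $(X^\circ,Y^\circ,Z^\circ)$ be an observation independent of $\cF_2$. The embedding, conditioning, approximation, sampling and Monte Carlo errors of ZYS are
\begin{gather*}
\rho_{V,n}^2=\E\Bigl[\frac1n\sum_{i\in\cJ_2}\|O_V\wh\phi_V(V_i)-\phi_V(V_i)\|^2+\|O_V\wh\phi_V(V^\circ)-\phi_V(V^\circ)\|^2\Bigr],\\
B_S=\E\|\mu_S(Z)-m_{S,0}\{\phi_Z(Z)\}\|^2,\\
A_S=\E\inf_{g\in\cG_{S,O}}\int\|(m_g-m_{S,0})\{\phi_Z(z)\}\|^2\,d\bP_Z(z),\\
\tau_S^2=\frac{2v_S\log(\Lambda_Sn)}{n},\qquad
J_S=\sqrt{\frac{v_S\log(\Lambda_SnM_{\rm tr})}{nM_{\rm tr}}}+\frac1{nM_{\rm tr}}.
\end{gather*}
They are combined in
\[
\cE_S=A_S+\tau_S^2+J_S+\delta_S+\rho_{S,n}^2+B_S+L_{\mu,S}^2\rho_{Z,n}^2 .
\]
The fitted conditional mean is $\wh m_S(z)=\E_U\psi_S[O_S\wh g_S\{\wh\phi_Z(z),U\}]$.

\begin{theorem}\label{thm:generator}
Under Assumption~\ref{ass:class},
\[
\E\|\wh m_S(Z^\circ)-\mu_S(Z^\circ)\|^2\le C\cE_S,\qquad
\E\|\wh m_S(Z^\circ)-\mu_{S,\infty}(Z^\circ)\|^2\le C\Bigl(\cE_S+\sum_{j>p_S}\theta_{S,j}\Bigr).
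\]
\end{theorem}

The second inequality is Theorem~1 of ZYS. For Euclidean $Z$, where $\rho_{Z,n}=B_S=0$, it is their Corollary~1. The bias of the statistic under $H_0$ involves only the first inequality, which is why the spectral tails of $X$ and $Y$ may vanish arbitrarily slowly below.

\subsection{Null distribution, size and power}

The oracle summand is
\[
W=[\psi_X\{\Phi_X(X)\}-\mu_{X,\infty}(Z)]\otimes[\psi_Y\{\Phi_Y(Y)\}-\mu_{Y,\infty}(Z)]\otimes\psi_Z(Z),
\]
an element of a Hilbert space $\cH$ with $\|W\|\le C$. Let $W_i$ be its value at the $i$th observation, and put $nT_1=\cT(W)$, $\beta_n=\E W$ and $s_n=\|\beta_n\|$. Thus $s_n^2$ is the discrepancy called MMDCI in ZYS. Let $\Gamma_n$ be the covariance operator of $W$, and let $(\lambda_{n,j})_j$ be its eigenvalues along an orthonormal eigenbasis of $\cH$, zeros included. Then $\sum_j\lambda_{n,j}\le C$. For independent $G,G'\sim N(0,\Gamma_n)$, define
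\begin{equation}\label{eq:laws}
Q_n=\|G\|^2-\tr\Gamma_n,\qquad
L_n=\|G+\sqrt n\beta_n\|^2+\|G'+\sqrt n\beta_n\|^2-2\tr\Gamma_n .
\end{equation}
In terms of independent chi-squared variables, $Q_n\deq\sum_j\lambda_{n,j}(\chi^2_{1,j}-1)$ and $\overline Q_n\deq\sum_j\lambda_{n,j}(\chi^2_{2,j}-2)$. Let $c_{n,\alpha}$ be the $(1-\alpha)$ quantile of $\overline Q_n$.

The rate and nondegeneracy conditions of ZYS are as follows:
\begin{equation}\label{eq:rates}
\cE_X+\cE_Y+n\cE_X\cE_Y\to0,\qquad M_{\rm ev}\to\infty,\qquad \sum_{S}\sum_{j>p_S}\theta_{S,j}\to0 .
\end{equation}

\begin{assumption}\label{ass:variance}
For some $\sigma_0>0$ and all $n$, $2\sum_j\lambda_{n,j}^2\ge\sigma_0^2$.
\end{assumption}

\begin{theorem}\label{thm:null}
Under $H_0$, Assumption~\ref{ass:class} and \eqref{eq:rates}, we have $n(\wh T_1-T_1)\pto0$. If Assumption~\ref{ass:variance} also holds, then
\[
\sup_{t\in\R}|\bP(n\wh T_1\le t)-\bP(Q_n\le t)|\to0,\qquad
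\sup_{t\in\R}|\bP(n\wh T_n\le t)-\bP(\overline Q_n\le t)|\to0 .
\]
In particular, $n\wh T_1\dto\sum_j\lambda_j(\chi^2_{1,j}-1)$ if the law is fixed and $\Gamma_n=\Gamma\ne0$ has eigenvalues $\lambda_j$.
\end{theorem}

This contains Theorems~2 and~4 of ZYS. For alternatives, put $q_{S,n}^2=\rho_{S,n}^2+\sum_{j>p_S}\theta_{S,j}$ and
\[
d_{X,n}^2=\E\bigl\|\E[\psi_X\{\Phi_X(X)\}\mid Y,Z]-\mu_{X,\infty}(Z)\bigr\|^2
+\E\bigl\|\E[\psi_X\{\phi_X(X)\}\mid Y,Z]-\mu_X(Z)\bigr\|^2,
\]
with $d_{Y,n}$ defined symmetrically. One condition covers every regime considered by ZYS:
\begin{equation}\label{eq:alt}
\kappa_n:=(q_{X,n}^2d_{Y,n}^2+q_{Y,n}^2d_{X,n}^2)^{1/2}=o(s_n+n^{-1/2}).
\end{equation}

\begin{theorem}\label{thm:power}
Suppose that Assumptions~\ref{ass:class} and~\ref{ass:variance}, \eqref{eq:rates} and \eqref{eq:alt} hold, and that $B\to\infty$.
\begin{enumerate}[(a)]
\item If $\sqrt n s_n\to\infty$, then $\bP(\wh p\le\alpha)\to1$.
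\item If $\sqrt n s_n=O(1)$, then $\bP(\wh p\le\alpha)-\bP(L_n>c_{n,\alpha})\to0$, and $L_n$ is stochastically larger than $\overline Q_n$. Moreover, $\bP(\wh p\le\alpha)\to\alpha$ if $\sqrt ns_n\to0$, whereas $\liminf\bP(\wh p\le\alpha)>\alpha$ if $\liminf\sqrt ns_n>0$.
\end{enumerate}
\end{theorem}

The five assertions of the main theorem of ZYS are special cases.

\begin{corollary}[Theorem~3 of ZYS]\label{cor:main}
Suppose that Assumptions~\ref{ass:class} and~\ref{ass:variance} and \eqref{eq:rates} hold, and that $B\to\infty$. Then $\bP(\wh p\le\alpha)$
\begin{enumerate}[(i)]
\item tends to $\alpha$ under $H_0$;
\item tends to $1$ under a fixed alternative;
\item tends to $1$ if $s_n=n^{-a}$ with $0<a<1/2$ and $n^{2a}\kappa_n^2\to0$;
\item equals $\bP(L_n>c_{n,\alpha})+o(1)$ and has lower limit greater than $\alpha$ if $s_n=n^{-1/2}$ and $n\kappa_n^2\to0$, where $L_n$ is stochastically larger than $\overline Q_n$;
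\item tends to $\alpha$ if $s_n=n^{-a}$ with $a>1/2$ and $n\kappa_n^2\to0$.
\end{enumerate}
\end{corollary}

ZYS leave the definition of the variable in (iv) to their supplement. Here it is given explicitly by \eqref{eq:laws}.

\section{Conclusion}\label{sec:conclusion}

The size and power guarantees of ZYS follow from a maximal inequality, Cauchy--Schwarz, one Lindeberg replacement and two properties of chi-squared laws. The argument applies to any embedding estimator for which $\wh\phi_V$ depends only on the training values of $V$. It also applies to any fixed multiplier law with mean zero, variance one and a finite fourth moment.

Like the statements it proves, the argument gives no rate for the distributional approximation, in contrast to the bounds of \citet{huang2023}. We have not revisited the separate results by which ZYS verify \eqref{eq:rates} for MDS and particular networks (their Theorem~5, Proposition~1 and Corollary~2). Those results play no part in the proofs below and can be combined with them unchanged.

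\appendix

\section{Proof of Theorem~\ref{thm:generator}}\label{app:generator}

In all the appendices we replace $\wh\phi_V$ by $O_V\wh\phi_V$ and $\wh g_S$ by $O_S\wh g_S(O_Z^\top\cdot,\cdot)$. Since $k_S$ is radial, this changes neither the loss nor the statistics. The rotations then disappear from the formulas: $\wh m_S=m_{\wh g_S}\circ\wh\phi_Z$, and $\wh g_S$ minimizes \eqref{eq:loss} up to $\delta_S$ over $\cG_{S,O}\subset\cG_S$. The new $\wh\phi_Z$ still depends only on $\{Z_i:i\in\cJ_2\}$.

\begin{lemma}\label{lem:max}
Let $N\ge2$ and $K\ge1$. Let $\xi$ be a real random function on $\cG_S$ and $\sigma^2\ge0$ a nonrandom one, both $K$-Lipschitz. Suppose that each $N\xi(g)$ is a sum of $N$ martingale differences bounded by $K$ in absolute value, whose conditional variances sum to at most $KN\sigma^2(g)$. Under Assumption~\ref{ass:class}(ii), for each $0<\eta\le1$ there is a random variable $\Omega\ge0$ with
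\[
|\xi(g)|\le\eta\sigma^2(g)+\Omega\quad\text{for all }g\in\cG_S,\qquad
\E\Omega\le\frac{CKv_S\log(\Lambda_SN)}{\eta N}.
\]
\end{lemma}

\begin{proof}
Put $t=\eta/K$, and let $\xi_k$ be the differences and $\sigma_k^2$ their conditional variances. Since $e^x\le1+x+x^2$ for $|x|\le1$, the partial products of $\exp(\pm t\xi_k-t^2\sigma_k^2)$ form a supermartingale. Hence $\E\exp[tN\{\pm\xi(g)-\eta\sigma^2(g)\}]\le1$. Choose a $2/N$-net $\cG'\subset\cG_S$ with at most $(\Lambda_SN)^{v_S}$ points, and let $\Omega'=\max_{\cG'}(|\xi|-\eta\sigma^2)_+$. Jensen's inequality gives $\exp(tN\E\Omega')\le1+2|\cG'|$. Take $\Omega=\Omega'+4K/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generator}]
Write $\langle\cdot,\cdot\rangle_n$ for the inner product averaged over $i\in\cJ_2$ and $\|\cdot\|_n$ for its norm. Put $w_i=\phi_Z(Z_i)$, $t_i=\psi_S\{\phi_S(S_i)\}$ and $\mu_i=\mu_S(Z_i)$, and define $\wh w_i,\wh t_i$ in the same way from $\wh\phi_Z,\wh\phi_S$. Let
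\[
\Delta_{g,i}=m_g(\wh w_i)-\mu_i,\qquad r_n(g)=\|m_g(w)-\mu\|_n^2,\qquad r(g)=\E r_n(g).
\]
Averaging \eqref{eq:loss} over the noise gives, with $c$ not depending on $g$,
\begin{equation}\label{eq:expand}
\E[\wh L_S(g)\mid\cD_2]=c+\|\Delta_g\|_n^2-2\langle\Delta_g,t-\mu\rangle_n-2\langle\Delta_g,\wh t-t\rangle_n .
\end{equation}
We claim that, simultaneously for all $g\in\cG_S$,
\begin{align}
|\wh L_S(g)-\E[\wh L_S(g)\mid\cD_2]|&\le\Omega_1, & \E\Omega_1&\le CJ_S,\label{eq:o1}\\
|2\langle\Delta_g,t-\mu\rangle_n|&\le\tfrac14\|\Delta_g\|_n^2+\Omega_2, & \E\Omega_2&\le C\tau_S^2,\label{eq:o2}\\
|r_n(g)-r(g)|&\le\tfrac12r(g)+\Omega_3, & \E\Omega_3&\le C\tau_S^2.\label{eq:o3}
\end{align}
Each line is Lemma~\ref{lem:max} with $K=C$, the Lipschitz conditions following from \eqref{eq:psi}.
\begin{itemize}
\item For \eqref{eq:o1}, condition on $\cD_2$ and reveal the $N=nM_{\rm tr}$ noise vectors one at a time. Each affects $\wh L_S(g)$ by at most $C/N$, so we may take $\sigma^2=1$ and $\eta^2=v_S\log(\Lambda_SN)/N$. If this exceeds $1$, the claim is immediate from $|\wh L_S|\le C$.
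\item For \eqref{eq:o2}, condition on $\{Z_i:i\in\cJ_2\}$. This fixes $\Delta_g$ and leaves the $t_i-\mu_i$ independent, centered and bounded. Take $N=n$ and $\sigma^2(g)=\|\Delta_g\|_n^2$.
\item For \eqref{eq:o3}, do not condition. The terms of $r_n(g)$ are independent and lie in $[0,C]$, so their variance is at most $Cr(g)$. Take $N=n$ and $\sigma^2=r$.
\end{itemize}

The last term of \eqref{eq:expand} is at most $\frac14\|\Delta_g\|_n^2+4\|\wh t-t\|_n^2$ in absolute value. With $\Omega_0=\Omega_1+\Omega_2+4\|\wh t-t\|_n^2$, we therefore have
\[
\tfrac12\|\Delta_g\|_n^2-\Omega_0\le\wh L_S(g)-c\le\tfrac32\|\Delta_g\|_n^2+\Omega_0\qquad(g\in\cG_S).
\]
Hence $\|\Delta_{\wh g_S}\|_n^2\le3\|\Delta_g\|_n^2+2\delta_S+4\Omega_0$ for every $g\in\cG_{S,O}$. By Assumption~\ref{ass:class}(i), $\|\Delta_g\|_n$ and $r_n(g)^{1/2}$ differ by at most $L_{\mu,S}\|\wh w-w\|_n$ on all of $\cG_S$. Applying this and \eqref{eq:o3} to both sides yields
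\[
r(\wh g_S)\le C\Bigl\{\inf_{g\in\cG_{S,O}}r(g)+\delta_S+\Omega_0+\Omega_3+L_{\mu,S}^2\|\wh w-w\|_n^2\Bigr\}.
\]
The infimum has expectation $A_S+B_S$, because $\mu_S(Z)-m_{S,0}\{\phi_Z(Z)\}$ is orthogonal to functions of $\phi_Z(Z)$. Also $\E\|\wh t-t\|_n^2\le C\rho_{S,n}^2$ and $\E\|\wh w-w\|_n^2\le\rho_{Z,n}^2$. Thus $\E r(\wh g_S)\le C\cE_S$, and Assumption~\ref{ass:class}(i) gives
\[
\E\|\wh m_S(Z^\circ)-\mu_S(Z^\circ)\|^2\le2\E r(\wh g_S)+2L_{\mu,S}^2\rho_{Z,n}^2\le C\cE_S .
\]
Finally, $\E\|\mu_S(Z)-\mu_{S,\infty}(Z)\|^2\le C\sum_{j>p_S}\theta_{S,j}$ by \eqref{eq:psi} and Jensen's inequality.
\end{proof}

\section{Reduction to the Oracle Summands}\label{app:oracle}

Write $\E'$ for expectation given $\cF_2$. Under $\E'$ the pairs $(\wh W_i,W_i)$, $i\in\cJ_1$, are independent and identically distributed, and we drop the index for a generic one. For a Hilbert-valued $\xi$, define
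\[
\|\xi\|_2^2=\E'\|\xi\|^2,\qquad \|\xi\|_{*}^2=\|\xi\|_2^2+n\|\E'\xi\|^2 .
\]

\begin{lemma}\label{lem:stable}
If the pairs $(\xi_i,\zeta_i)$ are independent and identically distributed given $\cF_2$, then
\[
\E'|\cT(\xi)-\cT(\zeta)|\le4\|\xi-\zeta\|_*\,\|\xi+\zeta\|_* .
\]
\end{lemma}

\begin{proof}
With $u=\xi-\zeta$ and $v=\xi+\zeta$, we have $(n-1)\{\cT(\xi)-\cT(\zeta)\}=\langle\sum_iu_i,\sum_iv_i\rangle-\sum_i\langle u_i,v_i\rangle$. Since $\E'\|\sum_iu_i\|^2\le n\|u\|_*^2$, and likewise for $v$, Cauchy--Schwarz bounds the mean absolute value of each term by $n\|u\|_*\|v\|_*$.
\end{proof}

\begin{lemma}\label{lem:plugin}
Under Assumption~\ref{ass:class}, \eqref{eq:rates} and \eqref{eq:alt}, $\|\wh W-W\|_*=o_p(1+\sqrt ns_n)$.
\end{lemma}

\begin{proof}
Let $x$, $\tilde x$ and $\wh x$ be the images under $\psi_X$ of $\Phi_X(X)$, $\phi_X(X)$ and $\wh\phi_X(X)$, and define $y,\tilde y,\wh y$ likewise. By \eqref{eq:psi}, any two of $x,\tilde x,\wh x$ are within $Cq_{X,n}$ in root mean square, and the last two are within $C\rho_{X,n}$.

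The residual $\wh\varepsilon_X$ differs from $x-\mu_{X,\infty}(Z)$ by three terms: $\wh x-x$, the error $\mu_{X,\infty}(Z)-\wh m_X(Z)$, and a Monte Carlo error with mean square at most $C/M_{\rm ev}$. All three vanish in mean square by Theorem~\ref{thm:generator} and \eqref{eq:rates}. The same holds for $Y$, and all tensor factors are bounded, so $\E\|\wh W-W\|^2\to0$. It remains to show that
\begin{equation}\label{eq:bias}
\E\|\E'\wh W-\beta_n\|\le C\{(\cE_X\cE_Y)^{1/2}+\kappa_n\}.
\end{equation}

Consider the bilinear map
\[
K(u,v)=\E'\bigl[(u-\E'[u\mid Z])\otimes(v-\E'[v\mid Z])\otimes\psi_Z(Z)\bigr],
\]
for which $\beta_n=K(x,y)$. Averaging first over the two independent sets of evaluation noise, and then conditionally on $Z$, gives
\[
\E'\wh W=K(\wh x,\wh y)+\E'\bigl[\{\E'[\wh x\mid Z]-\wh m_X(Z)\}\otimes\{\E'[\wh y\mid Z]-\wh m_Y(Z)\}\otimes\psi_Z(Z)\bigr].
\]
The first factor in braces equals $\E'[\wh x-\tilde x\mid Z]+\mu_X(Z)-\wh m_X(Z)$, so its mean square is at most $C\cE_X$ by Theorem~\ref{thm:generator}. The same holds for $Y$, so the last term has expected norm at most $C(\cE_X\cE_Y)^{1/2}$. Next, by bilinearity,
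\[
K(\wh x,\wh y)-K(x,y)=K(\wh x-\tilde x,\wh y-\tilde y)+K(\wh x-x,\tilde y)+K(\tilde x,\wh y-\tilde y)+K(x,\tilde y-y).
\]
The first term has expected norm at most $C\rho_{X,n}\rho_{Y,n}\le C(\cE_X\cE_Y)^{1/2}$. Conditioning on $(X,Z)$ bounds the norm of the second by $C\|\wh x-x\|_2\,d_{Y,n}$. Conditioning on $(Y,Z)$ bounds the last two by $Cd_{X,n}(\|\wh y-\tilde y\|_2+\|\tilde y-y\|_2)$. Taking expectations proves \eqref{eq:bias}.
\end{proof}

\section{The Reference Law and the Joint Limit}\label{app:limit}

A law on $\R$ is log-concave if it is a point mass or has a log-concave density. This class is closed under convolution and under weak limits \citep[Propositions~3.5 and~3.6]{saumard2014}.

\begin{lemma}\label{lem:law}
We have $\|G+\sqrt n\beta_n\|^2-\tr\Gamma_n\deq Q_n+D_n$, where $D_n\ge0$ is independent of $Q_n$. If Assumption~\ref{ass:variance} holds and $\sqrt ns_n=O(1)$, every subsequence has a further subsequence along which
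\begin{equation}\label{eq:subseq}
Q_n\dto Q,\qquad D_n\dto D\ge0,\qquad ns_n^2\to\E D .
\end{equation}
The limit $Q$ has no atoms, and the distribution function $F$ of $\overline Q$ is continuous, and strictly increasing on $\{0<F<1\}$.
\end{lemma}

\begin{proof}
In the eigenbasis of $\Gamma_n$, the squared norm is a sum of independent terms $(\sqrt\lambda N+h)^2$, where $N$ is standard normal and the values $h^2$ sum to $ns_n^2$. For $\lambda>0$, the Poisson mixture form of the noncentral chi-squared law says that such a term is distributed as $\lambda N^2+\lambda\chi^2_{2\Pi}$. Here the two summands are independent, $\Pi$ is Poisson with mean $h^2/(2\lambda)$, and $\chi_0^2=0$. The second summand has mean $h^2$ and variance $4\lambda h^2$. For $\lambda=0$ we take it to be the constant $h^2$. Summing over coordinates gives $D_n$, with $\E D_n=ns_n^2$ and $\Var D_n\le Cns_n^2$.

By Minkowski's inequality, $\E Q_n^4\le C(\sum_j\lambda_{n,j})^4\le C$. Tightness and uniform integrability now give \eqref{eq:subseq}, with $\Var Q=\lim2\sum_j\lambda_{n,j}^2\ge\sigma_0^2$. A $\chi^2_2$ variable is exponential, so $\overline Q_n\deq\sum_j\lambda_{n,j}(\chi^2_{2,j}-2)$ is log-concave, and hence so is its limit $\overline Q$. Since $\overline Q$ is not constant, it has a density whose positivity set is an interval. This proves the claim about $F$. An atom of $Q$ would give an atom of $\overline Q$.
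\end{proof}

\begin{lemma}\label{lem:joint}
Suppose that Assumption~\ref{ass:class}, \eqref{eq:rates} and \eqref{eq:alt} hold and that $\sqrt ns_n=O(1)$. Then $n(\wh T_1-T_1)\pto0$. Along any subsequence satisfying \eqref{eq:subseq}, $n\wh T_1\dto Q+D$ with $Q$ and $D$ independent, and
\[
n\bigl(\wh T_n,\wh T_n^{*(1)},\wh T_n^{*(2)}\bigr)\dto\bigl(\overline Q+\overline D,\ \overline Q{}',\ \overline Q{}''\bigr),
\]
where $\overline Q{}',\overline Q{}''$ are copies of $\overline Q$ and the four variables are independent.
\end{lemma}

\begin{proof}
\emph{Step 1: stacking.} For $i\in\cJ_1$, let
\[
\xi_i=(\xi_i^0,\xi_i^1,\xi_i^2)=\bigl(W_i,\ e_i^{(1)}(W_i-\beta_n),\ e_i^{(2)}(W_i-\beta_n)\bigr)\in\cH^3 .
\]
Each block has bounded norm $\|\cdot\|_*$. By Lemma~\ref{lem:plugin}, $\|\wh W-\xi^0\|_*=o_p(1)$. Since the multipliers are centered, also $\|e^{(b)}\wh W-\xi^b\|_*\le\|\wh W-W\|_2+s_n=o_p(1)$ for $b=1,2$. Lemma~\ref{lem:stable} and the conditional Markov inequality give
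\begin{equation}\label{eq:triple}
n\bigl(\wh T_1,\wh T_1^{*(1)},\wh T_1^{*(2)}\bigr)=\bigl(\cT(\xi^0),\cT(\xi^1),\cT(\xi^2)\bigr)+o_p(1).
\end{equation}
The first coordinate of \eqref{eq:triple} says that $n(\wh T_1-T_1)\pto0$.

\emph{Step 2: replacement.} The $\xi_i$ are independent, with mean $(\beta_n,0,0)$ and covariance $\diag(\Gamma_n,\Gamma_n,\Gamma_n)$. Let $\gamma_i$ be Gaussian vectors with this mean and covariance, independent of each other and of the $\xi_i$. Both $\E\|\xi_i\|^4$ and $\E\|\gamma_i\|^4$ are at most $C$. Fix $(t_0,t_1,t_2)\in\R^3$ and let $A=\diag(t_0I,t_1I,t_2I)$. The function
\[
\Psi(v)=\sum_{b=0}^2t_b\cT(v^b)=\frac1{n-1}\sum_{i\ne j}\langle v_i,Av_j\rangle
\]
is affine in each $v_i$. Indeed, $\Psi(v)=R_i+\langle v_i,H_i\rangle$, where $R_i$ and $H_i=\frac2{n-1}A\sum_{j\ne i}v_j$ do not involve $v_i$.

Replace $\xi_i$ by $\gamma_i$ one index at a time. For at most $n$ independent centered vectors $u_j$, we have $\E\|\sum_ju_j\|^4\le3n^2\max_j\E\|u_j\|^4$, because only terms with paired indices survive in the expansion. At every stage, therefore, $\E\|H_i\|^4=O(s_n^4+n^{-2})=O(n^{-2})$. Given the other vectors, $\langle\xi_i,H_i\rangle$ and $\langle\gamma_i,H_i\rangle$ have the same first two moments. By Taylor's formula, the $i$th replacement changes $\E e^{\mathrm i\Psi}$ by at most
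\[
\tfrac16\,\E\|H_i\|^3\,(\E\|\xi_i\|^3+\E\|\gamma_i\|^3)=O(n^{-3/2}).
\]
Summing over $i$ gives $\E e^{\mathrm i\Psi(\xi)}-\E e^{\mathrm i\Psi(\gamma)}\to0$.

\emph{Step 3: the Gaussian case.} The arrays $\gamma^0,\gamma^1,\gamma^2$ are independent. With $a^b=n^{-1}\sum_i\gamma_i^b$,
\[
\cT(\gamma^b)=\|\sqrt n\,a^b\|^2-\frac1{n-1}\sum_i\|\gamma_i^b-a^b\|^2 .
\]
The subtracted term is distributed as $\sum_j\lambda_{n,j}\chi^2_{n-1,j}/(n-1)$, which has mean $\tr\Gamma_n$ and variance $O(n^{-1})$. The vector $\sqrt n\,a^b$ is distributed as $G+\sqrt n\beta_n$ for $b=0$ and as $G$ for $b=1,2$. By Lemma~\ref{lem:law}, the Gaussian triple converges to three independent variables with the laws of $Q+D$, $Q$ and $Q$. By Step~2 and L\'evy's continuity theorem, so does the oracle triple in \eqref{eq:triple}. The oracle triples of the two folds use disjoint observations and multipliers, so they are independent. Adding them completes the proof.
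\end{proof}

\section{Proofs of Theorems~\ref{thm:null} and~\ref{thm:power} and Corollary~\ref{cor:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
Under $H_0$ we have $s_n=d_{X,n}=d_{Y,n}=0$, so \eqref{eq:alt} holds and $D_n=0$. Lemma~\ref{lem:joint} gives the first claim. Along any subsequence satisfying \eqref{eq:subseq}, both $n\wh T_1$ and $Q_n$ converge to $Q$, and both $n\wh T_n$ and $\overline Q_n$ converge to $\overline Q$. The limits have no atoms, so the distribution functions converge uniformly by P\'olya's theorem. Every subsequence contains such a subsequence, which proves the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
(a) The constant array $\beta_n$ has $\cT(\beta_n)=ns_n^2$ and $\|\beta_n\|_*=\sqrt{n+1}\,s_n$. By Lemma~\ref{lem:plugin}, $\|\wh W-\beta_n\|_*\le\|\wh W-W\|_*+C=o_p(\sqrt ns_n)$. Lemma~\ref{lem:stable}, applied to each fold, gives $n\wh T_n=ns_n^2\{2+o_p(1)\}\pto\infty$. The same lemma with $\zeta=0$ gives $\E|n\wh T_n^{*(1)}|\le8\E\|\wh W\|^2\le C$. Hence $\E\wh p\le B^{-1}+\bP(\wh T_n^{*(1)}\ge\wh T_n)\to0$.

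(b) By Lemma~\ref{lem:law}, $L_n\deq\overline Q_n+\overline D_n$ with independent terms and $\overline D_n\ge0$, which proves the stochastic ordering. For the other claims it suffices to work along a subsequence satisfying \eqref{eq:subseq}. (For the lower limit, first pass to a subsequence that attains it.) The variables
\[
I_b=\ind\{\wh T_n^{*(b)}\ge\wh T_n\}-\{1-F(n\wh T_n)\},\qquad 1\le b\le B,
\]
are exchangeable and bounded by $1$, so $\E(B^{-1}\sum_bI_b)^2\le B^{-1}+|\E I_1I_2|$. The product $I_1I_2$ is a bounded function of the triple in Lemma~\ref{lem:joint}, and this function is almost surely continuous at the limit triple because $F$ is continuous. In the limit, its two factors are independent and centered given the first coordinate. Thus $\E I_1I_2\to0$, and
\[
\wh p=1-F(n\wh T_n)+o_p(1)\dto1-F(\overline Q+\overline D).
\]
By Lemma~\ref{lem:law}, the equation $F(c)=1-\alpha$ has a unique solution $c$, so $c_{n,\alpha}\to c$. Since $\overline Q+\overline D$ has no atom at $c$, both $\bP(\wh p\le\alpha)$ and $\bP(L_n>c_{n,\alpha})$ converge to
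\[
\bP(\overline Q+\overline D>c)=\alpha+\E\{F(c)-F(c-\overline D)\}.
\]
Now $F(c)>F(c-d)$ for every $d>0$, and $\E\overline D=2\lim ns_n^2$. The limit therefore equals $\alpha$ if $\lim ns_n^2=0$ and exceeds $\alpha$ otherwise.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
In (i), $s_n=\kappa_n=0$. In (iii)--(v), the stated condition on $\kappa_n$ is \eqref{eq:alt}. These four cases follow directly from Theorem~\ref{thm:power}.

In (ii), $\kappa_n\to0$, because $d_{S,n}\le C$ and $q_{S,n}\to0$ by \eqref{eq:rates}. It remains to check that the constant $s_n=s$ is positive. Let $\pi\ne0$ be the difference between the law of $(X,Y,Z)$ and $\bP_{X\mid Z}\bP_{Y\mid Z}\bP_Z$. Conditioning on $Z$ shows that $\E W=\int\psi_X\{\Phi_X(x)\}\otimes\psi_Y\{\Phi_Y(y)\}\otimes\psi_Z(z)\,d\pi$. Hence
\[
s^2=\int\Bigl[\iint e^{-u_1d_X(x,x')-u_2d_Y(y,y')-u_3d_Z(z,z')}\,d\pi\,d\pi\Bigr]\,d\nu_X(u_1)\,d\nu_Y(u_2)\,d\nu_Z(u_3).
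\]
The kernel in the bracket is $e^{-\|a-a'\|^2/2}$, evaluated on the images of the two triples under $(\sqrt{2u_1}\Phi_X,\sqrt{2u_2}\Phi_Y,\sqrt{2u_3}\Phi_Z)$, so the bracket is nonnegative. If $u_1,u_2,u_3>0$, this map is a homeomorphism onto its image and carries $\pi$ to a nonzero measure. By \citet[Theorem~3.1]{ziegel2024}, $\iint e^{-\|a-a'\|^2/2}\,d\pi'(a)\,d\pi'(a')>0$ for every nonzero finite signed Borel measure $\pi'$ on a separable Hilbert space. Since each $\nu_V$ charges $(0,\infty)$, we get $s>0$, and Theorem~\ref{thm:power}(a) applies.
\end{proof}

\end{document}
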